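# A Counting Approach to the Performance Guarantee for Personalized Bundle Pricing: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** Theorem 1 of Ettl, Harsha, Papush and Perakis (2019) compares the revenue of a multiplicative bundle recommendation algorithm with that of a clairvoyant seller. We give an elementary proof of this guarantee, together with a correction that its statement needs. **Methodology:** We bound the algorithm's revenue by its sales and the clairvoyant's by the value of the stock, and then evaluate the claimed minimum at one point.

**Academic and Practical Relevance:** The proof uses no duality, no concavity and no auxiliary lemma. **Results:** We assume fixed markdown price trajectories and a penalty that vanishes at zero, and we evaluate the bound where its denominator is positive. With the minimum taken over two variables, as printed, we prove the bound whenever some product has at least two units. With the inventory variable held at the smallest stock level, we prove it whenever the largest stock is at least $(1+\sqrt5)/2$ times the smallest. For smaller ratios we prove it with one coefficient changed to its best possible value. Counterexamples show that the uncorrected bound is false in both excluded regimes. **Managerial Implications:** The guarantee holds for every policy that respects inventory, so it does not by itself justify a particular inventory penalty.

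*Key words:* revenue management, bundle pricing, inventory balancing, competitive analysis

## 1. Introduction

An online seller who discounts a bundle today may use up stock that would have sold at full price tomorrow. Ettl et al. (2019), henceforth EHPP, manage this risk by scaling each product's revenue by a function of its remaining inventory. Their main theorem bounds the resulting revenue against that of a seller who knows all arrivals in advance.

Our starting point is that the numerator of their bound does not depend on $x$, the fraction of stock left over. We may therefore set $x=0$, where the bound essentially compares the algorithm's revenue with the value of the entire inventory. That comparison needs only counting.

The printed theorem is false on some instances, so we cannot prove it without qualification. We prove it in the inventory regimes where it is true and give counterexamples in the others.

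### 1.1. Contributions

Under the assumptions and conventions of Sections 2 and 3, we obtain the following.

1. **A short proof that covers every feasible policy.** The EHPP bound has two readings. Theorem 1 proves the first when $I_{\max}\ge2$ and the second when $I_{\max}/I_{\min}\ge(1+\sqrt5)/2$, with no loss in any constant. Here $I_{\max}$ and $I_{\min}$ are the largest and smallest initial inventories.

2. **A sharp correction in the remaining cases.** Theorem 1 extends the second reading to all inventories by reducing one coefficient. Proposition 1 shows that neither inventory condition can be weakened and that the coefficient cannot be increased.

### 1.2. Literature Review

Two lines of work are relevant. The first is inventory balancing under adversarial arrivals, which builds on Mehta et al. (2007) and the primal-dual method of Buchbinder et al. (2007). Golrezaei et al. (2014) analyze concave penalties for personalized assortments, and Feng et al. (2025) extend their guarantee to inventory shocks. EHPP adapt the dual construction of Golrezaei et al. to bundles, in work that also forms part of Papush (2018). We know of no other proof of their theorem. All our references to EHPP are to the authors' final manuscript.

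The second line concerns selling one product at several prices. Ball and Queyranne (2009) study worst cases in which low-paying consumers precede high-paying ones. Ma and Simchi-Levi (2020, Section 1.2) observe that a multiplicative penalty cannot reserve stock for the later group. Our counterexamples use this idea. The argument that a linear program bounds the revenue of every policy is also standard (Golrezaei et al. 2014; Ma and Simchi-Levi 2020, Lemma 1), and we include it in full.

## 2. Problem Setting and Model Formulation

Product $i=1,\dots,n$ has initial price $\bar p_i^0>0$ and integer inventory $I_i\ge1$, with no replenishment. Write

$$P=\sum_i\bar p_i^0,\qquad I_{\min}=\min_iI_i,\qquad I_{\max}=\max_iI_i,\qquad q=\frac{I_{\max}}{I_{\min}}.$$

Fix an arbitrary sequence of consumers $(k,t)$, where $k=1,\dots,K^t$ and $t=1,\dots,T$. An offer $a$ records the products on sale, a bundle $S$ of them, and a price ratio $d$ from a finite ladder in $[1-\epsilon,1]\subseteq[0,1]$.

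Given the offer and the full prices $\mathbf p$, the consumer chooses independently of the past. She buys a unit of product $i$ with probability $\phi_i^{k,t}(a,\mathbf p)$, and she buys all of $S$ with probability $\phi_S^{k,t}(a,\mathbf p)$. Her expected discount and expected payment are

$$\ell^{k,t}(a,\mathbf p)=\phi_S^{k,t}(a,\mathbf p)(1-d)\sum_{i\in S}p_i,\qquad v^{k,t}(a,\mathbf p)=\sum_ip_i\,\phi_i^{k,t}(a,\mathbf p)-\ell^{k,t}(a,\mathbf p).$$

Both are nonnegative. A policy is *feasible* if it puts only in-stock products on sale. It posts full prices $\hat p_i^t=\alpha_i^t\bar p_i^0$, and we denote its expected revenue by $\mathrm{ALG}$.

### 2.1. Clairvoyant Formulation

For a price trajectory $(\mathbf p^t)$, the benchmark is the linear program

$$\begin{aligned}\max_{y\ge0}\quad&\sum_{k,t,a}v^{k,t}(a,\mathbf p^t)\,y_a^{k,t}\\ \text{subject to}\quad&\sum_{k,t,a}\phi_i^{k,t}(a,\mathbf p^t)\,y_a^{k,t}\le I_i\quad\forall i,\qquad\sum_ay_a^{k,t}=1\quad\forall(k,t).\end{aligned}\tag{1}$$

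The Clairvoyant also selects the best admissible trajectory, $\bar p_i^t=\beta_i^t\bar p_i^0$. Let $\mathrm{OPT}>0$ be its value, and put $\rho=\mathrm{ALG}/\mathrm{OPT}$ and $\beta_{\max}=\max_{i,t}\beta_i^t$.

We keep two assumptions from EHPP.

- **(A1)** The trajectory $\hat{\mathbf p}$ is fixed in advance and is admissible for the Clairvoyant. This is the setting of their theorem.
- **(A2)** Prices never exceed their initial values, so $\alpha_i^t,\beta_i^t\in[0,1]$. They invoke markdown pricing in the proof of their Proposition 1.

## 3. Approximation Algorithm

### 3.1. Multiplicative Approximation Algorithm

Let $\psi:[0,1]\to[0,1]$ be increasing with $\psi(0)=0$, as are the three EHPP penalties $x$, $\sqrt x$ and $1-e^{-x}$. When a consumer arrives, let $\psi_i$ be the value of $\psi$ at the remaining fraction of product $i$. The algorithm puts all in-stock products on sale and chooses $S$ and $d$ to maximize

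$$\sum_i\hat p_i^t\,\phi_i^{k,t}(a,\hat{\mathbf p}^t)\,\psi_i-\ell^{k,t}(a,\hat{\mathbf p}^t)\min_{i\in S}\psi_i.\tag{2}$$

Its full prices maximize forecast revenue subject to forecast demand not exceeding inventory. The adversarial arrivals need not agree with the forecast.

#### 3.1.1. Performance Ratios

Let $a_{k,t}$ be the random offer that a policy makes to consumer $(k,t)$. The guarantee involves two totals:

$$R=\mathbb E\sum_{k,t}\min_i\alpha_i^t\,\phi_i^{k,t}(a_{k,t},\hat{\mathbf p}^t),\qquad M=\sum_{k,t}\max_a\ell^{k,t}(a,\hat{\mathbf p}^t).$$

These are EHPP's $\sum R_{\min}^{k,t}$, taken in expectation, and $\sum M^t$. We evaluate the latter at the algorithm's prices, as their Proposition 2 requires. For $c\ge1$, $0\le x\le1-1/c$ and $0\le\kappa\le1$, define

$$F_\kappa(c,x)=\frac{\dfrac{R}{I_{\max}}-\dfrac{M}{cP}}{\dfrac{\beta_{\max}}{c}\displaystyle\int_{x+1/c}^1\psi(y)\,dy+1-\psi(x)-\kappa\,\dfrac{M}{I_{\max}P}}.\tag{3}$$

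The EHPP theorem asserts that $1\ge\rho\ge\min F_1$, with $c$ written as $I_{\min}^0$. Three points of interpretation are needed.

*Misprints.* The manuscript has the letter $l$ in place of $1$, and "$x=1+1/I_{\min}^0$" as the lower limit of the integral. Formula (3) restores both from the derivation in its Appendix A.

*The range of the minimum.* The manuscript minimizes over pairs $(I_{\min}^0,x)$, but it also defines $I_{\min}^0$ as a parameter. We treat both the *joint* reading, $c\in\{1,\dots,I_{\max}\}$, and the stronger *fixed* reading, $c=I_{\min}$.

*Signs.* Each minimum is an infimum over the points with positive denominator, and nothing is asserted if there are none. If there are such points, admitting further ones can only weaken the bound. Some convention is necessary, because $F_1(c,x)\to I_{\max}/c$ as $M\to\infty$, and this limit can exceed $1$.

**THEOREM 1.** *Under (A1) and (A2), every feasible policy, including the multiplicative algorithm, satisfies*

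$$1\ \ge\ \rho\ \ge\ \frac{PR-M}{\beta_{\max}PI_{\max}}.\tag{4}$$

*Moreover, for every increasing $\psi:[0,1]\to[0,1]$ with $\psi(0)=0$:*

*(i) If $I_{\max}\ge2$, then $\rho\ge\min_{c,x}F_1(c,x)$. This is the EHPP bound in the joint reading.*

*(ii) For all inventories, $\rho\ge\min_xF_{\kappa^*}(I_{\min},x)$, where $\kappa^*=\min\{1,\,q(q-1)\}$. This is the EHPP bound in the fixed reading whenever $q\ge(1+\sqrt5)/2$ or $M=0$.*

The complete proof is in Appendix A.

## 4. Worst-Case Instances and Comparisons

### 4.1. Sharpness of the Conditions

The cases that Theorem 1 excludes contain counterexamples for the multiplicative algorithm itself.

**PROPOSITION 1.** *Run the multiplicative algorithm with $\psi(x)=1-e^{-x}$.*

*(a) There is an instance with $I_{\max}=1$ and $\rho=5/6$ in which $F_1(c,x)\ge9/10$ for all real $c\ge1$ and $0\le x\le1-1/c$.*

*(b) Let $q\ge1$ be rational and let $q(q-1)<\kappa\le1$. There are instances with inventory ratio $q$ and arbitrarily large $I_{\min}$ in which $\rho<\min_xF_\kappa(I_{\min},x)$.*

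*These instances satisfy (A1) and (A2), and all their denominators in (3) are positive.*

Appendix B gives the constructions. The term that needs correcting comes from the last line of EHPP's Eq. (17). There a subtracted expected discount is replaced by its maximum. This lowers an expression for which an upper bound is required.

### 4.2. Comparisons

**With the original proof.** EHPP form the dual of (1), construct a solution from the final inventories, and check its feasibility. They then rewrite its value as a sum over stock levels, reduce to a single product, and compare that sum with an integral. This takes two propositions and three lemmas in addition to the main derivation. Appendix A needs none of these steps and never uses the selection rule (2).

**With a variant of the formula.** The penultimate display in EHPP's derivation suggests that the first denominator term in (3) may have been meant as $1/c+\beta_{\max}\int_{x+1/c}^1\psi$. Theorem 1 holds unchanged for this variant, since its proof uses only that the term is nonnegative.

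For the variant, the fixed reading with $\kappa=1$ also holds for every $q$ if $M/(PI_{\max})\le J$, where $J=\int_0^1\psi$. Indeed, the denominator at $x=0$ is then at least $\beta_{\max}J+1-J\ge\beta_{\max}$, so (4) applies. Proposition 1 concerns only (3).

**With the assortment guarantee.** For concave $\psi$ with $\psi(0)=0$ and $\psi(1)=1$, Golrezaei et al. (2014) obtain, in their assortment model, the ratio

$$\min_{0\le x\le1-1/I_{\min}}\frac{1-x}{1/I_{\min}+1-\psi(x)+\int_{x+1/I_{\min}}^1\psi(y)\,dy}.$$

EHPP describe this as a special case of their theorem, but it is not. The numerator above varies with $x$, which yields a guarantee independent of demand. In contrast, when $M=0$ the minimum of (3) is at most $R/I_{\max}$, which is arbitrarily small under light demand. We neither use nor reprove the result of Golrezaei et al.

## Appendix A: Proof of Analytical Result

*Proof of Theorem 1.* Put $r=R/I_{\max}$ and $m=M/(PI_{\max})$.

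**Counting units.** Let $y_a^{k,t}=\Pr(a_{k,t}=a)$. At prices $\hat{\mathbf p}$, the left side of inventory constraint $i$ in (1) is the expected number of units of $i$ sold, which is at most $I_i$. So $y$ is feasible and has value $\mathrm{ALG}$, and (A1) gives $\rho\le1$. Since $\alpha_i^t\le1$, the constraint for the scarcest product also gives $R\le I_{\min}$, that is, $r\le1/q$.

**Counting revenue.** For each consumer, $\sum_i\bar p_i^0\alpha_i^t\phi_i^{k,t}\ge P\min_i\alpha_i^t\phi_i^{k,t}$, and the expected discounts total at most $M$. The Clairvoyant sells at most $I_{\max}$ units of product $i$, each for at most $\beta_{\max}\bar p_i^0$. Hence

$$\mathrm{ALG}\ge PR-M,\qquad\mathrm{OPT}\le\beta_{\max}PI_{\max}.$$

As $\mathrm{ALG}\ge0$, this proves (4). By (A2), it also gives $\rho\ge\beta_{\max}\rho\ge r-m$.

**Evaluating at $x=0$.** The numerator of (3) is $r-(I_{\max}/c)m$. If $r\le m$, it is nonpositive for every $c\le I_{\max}$, and (i) and (ii) follow from $\rho\ge0$. Otherwise $m<r\le1/q\le1$, so the denominator $D$ at $x=0$ satisfies $D\ge1-\kappa m>0$. Therefore

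$$\rho D\ \ge\ (r-m)(1-\kappa m)\ \ge\ r-m-\kappa rm\ \ge\ r-\Big(1+\frac\kappa q\Big)m.$$

Thus $\rho\ge F_\kappa(c,0)$ whenever $1+\kappa/q\le I_{\max}/c$. For (i), take $c=\kappa=1$, so that $1+1/q\le2\le I_{\max}$. For (ii), take $c=I_{\min}$ and $\kappa=\kappa^*$, so that $1+\kappa^*/q\le q$. ∎

## Appendix B: Counterexamples

This appendix is not used in the proof of Theorem 1. In both constructions all initial prices are $1$ and $d\in\{1-\epsilon,1\}$. The forecast demand for product $i$ is $I_i/T$ per period at every price, so the algorithm keeps all full prices at $1$. We use the bounds $\psi\le1-1/e<2/3$.

*Proof of Proposition 1(a).* Take one period, one product, one unit, the single full price $1$, and $\epsilon=1/6$. The first consumer will pay at most $5/6$ and the second at most $1$.

For the first consumer, only the discounted offer makes (2) positive. The algorithm therefore earns $5/6$, while the Clairvoyant earns $1$. Here $R=P=\beta_{\max}=1$ and $M=1/3$.

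Put $h=1/c$. The numerator of $F_1$ is $1-h/3$. Its denominator lies between $1/e-1/3>0$ and $\tfrac23h(1-h)+\tfrac23$. Hence

$$F_1(c,x)\ge\frac{3-h}{2+2h-2h^2}\ge\frac9{10}.$$

The last inequality is equivalent to $9h^2-14h+6\ge0$, which holds because the discriminant is negative. ∎

*Proof of Proposition 1(b).* Choose $0<\epsilon<1/3$ with $\kappa(1-\epsilon)>q(q-1)$, and let $n\to\infty$ through integers for which $qn$ is an integer. Product $1$ has $n$ units, and products $2,\dots,n$ have $qn$ units each. The admissible full prices are $1$ and $1-1/n$. There are two periods.

- In period 1, $n$ consumers arrive. Each buys all $n$ products if they are available together for at most $(1-\epsilon)n$, and otherwise buys nothing.
- In period 2, $(n-1)qn$ consumers arrive. Each wants one product, drawn independently and uniformly from $\{2,\dots,n\}$ and hidden from the seller. She buys it if it is available on its own for at most $1-1/n$, and she buys nothing else.

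In period 1, only the discounted bundle of all products makes (2) positive. The algorithm sells it $n$ times and earns $(1-\epsilon)n^2$. This period contributes $n$ to $R$ and $\epsilon n^2$ to $M$.

In period 2, a sale at the algorithm's prices requires the discounted bundle to be exactly the wanted product. Under any offer this has probability at most $1/(n-1)$. The period therefore contributes at most $qn$ to each of $\mathrm{ALG}$ and $M$. It contributes nothing to $R$, because nobody buys product $1$.

The Clairvoyant can offer no bundle discounts and post the price $1$ in period 1 and $1-1/n$ in period 2. The expected demand for each of products $2,\dots,n$ is then exactly $qn$, so $\mathrm{OPT}\ge q(n-1)^2$. With $r$ and $m$ as in Appendix A,

$$r=\frac1q,\qquad m\to\frac\epsilon q,\qquad\limsup\rho\le\frac{1-\epsilon}q.$$

The numerator of $F_\kappa(n,x)$ tends to $1/q-\epsilon$, which is positive because $q<2$. For large $n$, every denominator lies between $1/e-m>0$ and $1/n+1-\kappa m$. Consequently

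$$\liminf_{n\to\infty}\ \min_xF_\kappa(n,x)\ \ge\ \frac1q\cdot\frac{1-q\epsilon}{1-\kappa\epsilon/q}\ >\ \frac{1-\epsilon}q.$$

The strict inequality holds because

$$(1-q\epsilon)-(1-\epsilon)\Big(1-\frac{\kappa\epsilon}q\Big)=\frac\epsilon q\big(\kappa(1-\epsilon)-q(q-1)\big)>0.$$

Every sufficiently large $n$ in this sequence therefore gives a counterexample. ∎
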